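\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\arcsinh}{arcsinh}
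\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title[Injective norm in irreducible representations]{The injective norm of random states in irreducible representations of compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the largest overlap of a complex Gaussian vector, or of a Haar random state, with the coherent states of an irreducible representation of a compact connected Lie group. The leading order is the minimum over one real variable of an explicit sum over the positive roots. This formula holds whenever the dimension tends to infinity, however the group and the highest weight vary. Under a nondegeneracy condition on the minimizer, the fluctuations follow the Gumbel law. For simple groups the condition excludes only the tensor representations of order at most two of the classical groups. As a consequence, the upper bounds of Dartois and Radpay for complex fermionic states are sharp in both of their regimes, and we obtain the corresponding results for every Young diagram and for fermionic Gaussian states. The proof uses no second moment of the number of critical points. It compares the random state with a spiked one, using a circle symmetry of the coherent states.
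\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent{\bf Setup:} Let $K$ be a compact connected Lie group and $V$ an irreducible unitary representation of dimension $D\ge2$, with highest weight $\lambda$ and unit highest weight vector $v$. The \emph{coherent states} \cite{Per} form the manifold $X=\{e^{i\theta}kv:\theta\in\R,\ k\in K\}$. For $T\in V$ and a unit vector $\psi\in V$ we set
\[
\inj{T}:=\max_{x\in X}|\ip{T}{x}|,\qquad \mathrm{GME}(\psi):=-2\log\inj{\psi}.
\]
For $V=\bigwedge^p\C^d$ the coherent states are the Slater determinants, and these are the injective norm and the geometric entanglement of fermions. The representations $\C^{d_1}\otimes\dots\otimes\C^{d_p}$ and $\mathrm{Sym}^p\C^d$ give distinguishable particles and bosons. A general Young diagram gives the separable states of the corresponding parastatistics \cite{GKM}. A half-spin representation gives the pure fermionic Gaussian states of fixed parity.

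Throughout, $g\in V$ has i.i.d.\ $\mathcal N_\C(0,1)$ coordinates in an orthonormal basis, and $\psi=g/|g|$ is a Haar random state.

\begin{remark}
We treat complex ensembles only. For a Young diagram that is neither a row nor a column, $\inj{\cdot}$ is the maximum over coherent states, which in general differs from the injective norm of the ambient tensor product.
\end{remark}

\noindent{\bf Motivations and main result:} Dartois and Radpay \cite{DR} used the Kac--Rice formula on the Grassmannian to bound $\inj g$ from above for $V=\bigwedge^p\C^d$, with either $p$ or $p/d$ fixed. They expected their bounds to be sharp, and called for a systematic method giving sharp asymptotics in all symmetry classes. We give such a method. It applies to all irreducible representations at once and needs no choice of scaling regime.

Let $\rho$ be the half-sum of the positive roots, and put
\[
\Delta=\{\alpha>0:\ip\lambda{\alpha^\vee}>0\},\qquad N=|\Delta|,\qquad \mu_\alpha=\frac{\ip\lambda{\alpha^\vee}}{\ip\rho{\alpha^\vee}} .
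\]
Then $N$ is the complex dimension of $X/U(1)$, and Weyl's formula reads $D=\prod_{\alpha\in\Delta}(1+\mu_\alpha)$. Define
\begin{equation}\label{eq:E}
\Phi(y)=\sum_{\alpha\in\Delta}2\arcsinh\Big(\frac{y\sqrt{\mu_\alpha}}2\Big),\qquad
E_\lambda=\min_{y\ge0}\Big(\frac y2+\frac{\Phi(y)}{2y}\Big),
\end{equation}
with the value at $y=0$ given by continuity. Let $y_\lambda$ be any minimizer.

\begin{theorem}\label{thm:main}
Consider any sequence of pairs $(K,V)$ as above with $D\to\infty$.
\begin{enumerate}
\item[(i)] $\inj g/E_\lambda\to1$ in probability and in mean.
\item[(ii)] Assume that $\liminf y_\lambda/E_\lambda>0$. Let $b_\lambda$ be the level above which $|\ip g\cdot|$ has on average one local maximum on $X/U(1)$. Then for all $\tau\in\R$,
\[
\P\big(2y_\lambda(\inj g-b_\lambda)\le\tau\big)\to\exp(-e^{-\tau}).
\]
Moreover $b_\lambda/E_\lambda\to1$ and $b_\lambda^2=\sum_{\alpha\in\Delta}\log(b_\lambda^2\mu_\alpha)+O(1+N^2/b_\lambda^2)$.
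\item[(iii)] The assumption of \textup{(ii)} holds if every $K$ is simple, provided that no $V$ is a constituent of $U$ or $U\otimes U$, where $U=\C^d\oplus\overline{\C^d}$ and $\C^d$ is the defining representation of a classical group.
\end{enumerate}
The convergence in probability in \textup{(i)} and the limit law in \textup{(ii)} also hold for $\sqrt D\,\inj\psi$.
\end{theorem}

Thus $\mathrm{GME}(\psi)=\log D-2\log E_\lambda+o_\P(1)$ in every representation. Some assumption is needed in (ii): for $V=\C^d$ we have $\inj g=|g|$, which has Gaussian fluctuations. We do not study fluctuations when the assumption fails. Here are three special cases.

\begin{corollary}\label{cor}
\textup{(a)} Let $V$ be the representation of $SU(d)$ given by a fixed Young diagram with rows $\lambda_1,\dots,\lambda_r$. As $d\to\infty$, in probability,
\[
\frac{\inj g^2}d\to\inf_{\epsilon_1,\dots,\epsilon_r>0}\Big(1+\sum_i\lambda_i\epsilon_i\Big)\sum_i\log\Big(1+\frac1{\epsilon_i}\Big).
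\]
The Gumbel law holds if the diagram has at least three boxes.

\textup{(b)} For $V=\bigwedge^p\C^d$, the Gumbel law holds as $d\to\infty$ whenever $3\le p\le d-3$. If $p/d\to a\in(0,1)$, then
\[
\frac{\inj g^2}{p(d-p)}=\log d+\log\log d+\frac32+\log(a(1-a))+\frac{a\log a}{2(1-a)}+\frac{(1-a)\log(1-a)}{2a}+o_\P(1).
\]

\textup{(c)} For a Haar random even state of $n\to\infty$ fermionic modes, the largest fidelity with a pure Gaussian state has Gumbel fluctuations and equals
\[
2^{-n}n(n-1)\big(\log n+\log\log n+\tfrac32-3\log2+o_\P(1)\big).
\]
\end{corollary}

For a column of $p$ boxes the limit in (a) is $pE_0(p)^2$, where $E_0(p)$ is the ground state energy of the spherical $p$-spin model. This value and the expansion in (b) match the two upper bounds of \cite{DR}.

Most earlier results come from spin glass theory. For the real spherical $p$-spin model, the mean number of critical points was computed in \cite{ABC}, its second moment in \cite{Sub17}, and the Gumbel law was proved in \cite{SZ}. For tensors without symmetry, Dartois and McKenna obtained upper bounds by the Kac--Rice formula \cite{DM24} and by a moment method \cite{DM26}. Bates and Sohn \cite{BS} matched the bound in the real case at fixed order. The expression in (a) has the form that Subag \cite{Sub23} derived for pure multi-species models, assuming convergence of free energies. Variational formulas for the free energy of non-convex spherical models were recently proved in \cite{CM,Chen}, and the limit in (a) should also be accessible from them. They concern the leading order for a fixed model, whereas here the number of species and the degree may grow arbitrarily. At the other extreme, a fixed manifold with a line bundle of high degree was studied in \cite{ShZ,FZ}.

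Our main new tool is the inequality \eqref{eq:key}. It bounds the density of $\inj{g+a}$, for a deterministic spike $a$, by the density of $\inj g$ times an explicit integral over $X$. By tuning the spike we can place $\inj{g+a}$ at any level above the typical value of $\inj g$. The inequality then turns a volume estimate into a \emph{lower} bound for $\inj g$. The Kac--Rice formula for spiked tensors appears in \cite{BMMN}. Conditioning on a critical point in order to show that it is a global maximum is an idea used in \cite{HS}, and the ratio process in Lemma \ref{lem:near} comes from the tube method \cite{TTA}.

\medskip
\noindent{\bf Organization:} Section \ref{sec:prelim} sets up the Kac--Rice formula and states three estimates on determinants and volumes. Section \ref{sec:lln} treats the leading order and Section \ref{sec:fluct} the fluctuations. Appendix \ref{app:geo} bounds the geometry of $X$ uniformly in $(K,V)$, and Appendix \ref{app:comp} proves the three estimates.

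\section{Preliminaries}\label{sec:prelim}

The center of $K$ acts by scalars. We may therefore assume that $K$ is a product of simply connected simple groups, each acting nontrivially. Inner products are linear in the second argument, and $\mathrm dx$ is the invariant probability measure on $X$. We often use that a $1$-Lipschitz function $F$ of a standard complex Gaussian vector satisfies $\P(|F-\E F|>\tau)\le2e^{-\tau^2}$.

\subsection{Coherent states and the random Hessian}
The real tangent space of $X$ at $x$ is $i\R x\oplus T_x$, where $T_x\perp x$ is a complex space of dimension $N$. With $f_\alpha$ the Chevalley lowering operators, the vectors $f_\alpha v/\ip\lambda{\alpha^\vee}^{1/2}$, $\alpha\in\Delta$, form an orthonormal basis of $T_v$. Let $P_x$ be the projector onto $\C x\oplus T_x$, and let $\cN_x$ be its kernel. By Weyl's formula the projective variety $X/U(1)$ has degree $N!\,\cV$, where $\cV:=\prod_{\alpha\in\Delta}\mu_\alpha$. Hence $X$ has Riemannian volume $2\pi^{N+1}\cV$.

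Near $x$, the points of $X$ are the unit multiples of a holomorphic graph
\[
x(z)=x+z+\tfrac12\II_x(z,z)+O(|z|^3),\qquad z\in T_x,\quad x(z)-x-z\in\cN_x .
\]
For $h\in\cN_x$ let $A=A(h)$ be the complex symmetric $N\times N$ matrix of the form $\ip h{\II_x(\cdot,\cdot)}$. Put
\[
W=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad Q(w,h)=\det(w-W)\,\one\{\|A\|<w\}.
\]
The function $Q$ is jointly log-concave in $(w,h)$, even in $h$, nondecreasing in $w$, and at most $w^{2N}$. Inside an expectation or a probability, $h$ is a standard Gaussian vector of $\cN_x$.

\begin{lemma}\label{lem:geo}
There is a universal constant $C$ such that
\begin{enumerate}
\item[(a)] $|\II_x(z,z)|\le C|z|^2$;
\item[(b)] $|(1-P_x)x'|\le C(1-|\ip x{x'}|)$ for all $x,x'\in X$;
\item[(c)] the covariance operator of $A(h)$ has Hilbert--Schmidt norm at most $CN$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:geo}.

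Let $k_\theta$ act on each weight space of weight $\lambda-\gamma$ by $e^{i\theta\,\mathrm{ht}(\gamma)}$, where $\mathrm{ht}$ is the height. This is an element of the maximal torus times a phase. So it preserves $X$ and fixes $v$, and it has only positive frequencies on $v^\perp$. By conjugation there is such a circle at every $x\in X$.

\begin{lemma}\label{lem:shift}
If $\Psi\ge0$ is log-concave on $\cN_x$ and invariant under all $k_\theta$, then $\E\Psi(h+a)\le\E\Psi(h)$ for every $a\in\cN_x$.
\end{lemma}
\begin{proof}
By Pr\'ekopa's theorem $a\mapsto\E\Psi(h+a)$ is log-concave. It is constant on the orbit $\{k_\theta a\}$, whose barycenter is $0$.
\end{proof}

We also need a smooth version of $Q$. Fix $c\in(0,1)$. Let $\chi(\tau)=\log(1-\tau)$ for $\tau\le1-c$, continued by its second order Taylor polynomial, and put $\mathsf q(h)=\Tr\chi(W/w)$. Then $Q\le w^{2N}e^{\mathsf q}$, with equality when $\|A\|\le(1-c)w$.

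\begin{lemma}\label{lem:smooth}
If $w^2\ge cN$, then $\|e^{\mathsf q}\|_{L^2}+\|\nabla e^{\mathsf q}\|_{L^2}\le C_c\,e^{\E\mathsf q}$. The same holds with $A$ replaced by a principal submatrix.
\end{lemma}
\begin{proof}
The function $\mathsf q$ is even, since the spectrum of $W$ is symmetric. As $-c^{-2}\le\chi''\le0$, we have $0\le-\nabla^2\mathsf q\le C_cw^{-2}B^*B$, where $B$ is the real linear map $h\mapsto A$. So $\|\nabla^2\mathsf q\|_{HS}\le C_c$ by Lemma \ref{lem:geo}(c).

For $\sigma\ge0$, the Gaussian measure tilted by $e^{\sigma\mathsf q}$ is even, and it satisfies the Poincar\'e inequality with constant $1$ by the Brascamp--Lieb inequality. Applying this to $\mathsf q$ and then to the odd function $\nabla\mathsf q$ gives
\[
\frac{\mathrm d^2}{\mathrm d\sigma^2}\log\E e^{\sigma\mathsf q}=\Var_\sigma(\mathsf q)\le\E_\sigma|\nabla\mathsf q|^2\le C_c .
\]
Both bounds follow by using this for $\sigma\in[0,2]$.
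\end{proof}

\subsection{Kac--Rice formula}
A point $x$ is critical for $\Re\ip T\cdot$ on $X$, with value $w$, exactly when $T=wx+h$ with $h\in\cN_x$. At the point $e^{i\theta}x(z)/|x(z)|$ the function then equals
\[
w-\tfrac12\big(w\theta^2+w|z|^2-\Re A(z,z)\big)+O(|\theta|^3+|z|^3).
\]
At a local maximum with $w>0$, the map $(x,w,h)\mapsto wx+h$ therefore has Jacobian $wQ(w,h)$. By Sard's theorem and the area formula, for $a\in V$ and measurable $F\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_xF(x,g+a)=\int_0^\infty\!\!\int_X2w\cV e^{-|wx-P_xa|^2}\,\E\big[Q(w,h+a^\perp)F(x,wx+h+a^\perp)\big]\dd x\dd w .
\end{equation}
Here $a^\perp=(1-P_x)a$, and the sum runs over the local maxima of $\Re\ip{g+a}\cdot$ with positive value. For $a=0$, the intensity of the values of local maxima is
\[
I(w):=2w\cV e^{-w^2}\E Q(w,h)\le I_2(w):=2w\cV e^{-w^2}\|Q(w,\cdot)\|_{L^2}.
\]
By Pr\'ekopa's theorem, $I$ is log-concave.

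Fix $s\in X$ and write
\[
t=t(x)=|\ip sx|,\qquad S=S(x)=|P_xs|^2/t^2\ge1 .
\]
For $a=\beta s$ with $\beta\ge0$, the exponential in \eqref{eq:KR} is at most $e^{-w^2}e^{2w\beta t-\beta^2t^2S}$.

\begin{proposition}\label{prop:key}
The density $p_\beta$ of $\inj{g+\beta s}$ satisfies
\begin{equation}\label{eq:key}
p_\beta(w)\le p_0(w)\int_Xe^{2w\beta t-\beta^2t^2S}\dd x .
\end{equation}
\end{proposition}
\begin{proof}
The maximizer of $\Re\ip T\cdot$ is unique for almost every $T$, because a norm is differentiable almost everywhere. Apply \eqref{eq:KR} to the global maximum. The expectation on the right becomes $\E\Psi(h+a^\perp)$, where
\[
\Psi(h)=Q(w,h)\,\one\{\inj{wx+h}\le w\}.
\]
This function is log-concave and invariant under $k_\theta$, so Lemma \ref{lem:shift} applies.
\end{proof}

\subsection{Limit profiles}\label{sec:profile}
Put $u=E_\lambda^2$. It suffices to prove Theorem \ref{thm:main} along some subsequence of an arbitrary sequence, so we extract subsequences freely.

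A simple factor of rank $\ell$ has at least $\ell$ roots in $\Delta$, and they satisfy $\mu_\alpha\ge1/(4\ell)$. Hence $\mu_\alpha\ge1/(4N)$ for all $\alpha\in\Delta$, and \eqref{eq:E} gives $N\le Cu$. The ratio $\Phi(y)/y$ is decreasing and $y_\lambda\le2\sqrt u$, so
\begin{equation}\label{eq:Phi}
\Phi(y)\le2y\sqrt u\qquad(y\ge2\sqrt u).
\end{equation}
Also $\Phi(y)\ge\sum_\alpha\log(1+y^2\mu_\alpha)$. Thus $\Phi(1)\ge\log D$, and $u\to\infty$.

Order the simple factors by decreasing rank, and assume that each rank divided by $u$ converges. Call a factor \emph{large} if its limit is positive. There are at most countably many large factors, possibly none. A large factor is classical, with defining representation $\C^d$, and it has $O(d)$ roots in $\Delta$. In the usual coordinates $e_i$, its highest weight therefore has boundedly many nonzero entries. (For $SU(d)$ we normalize the most frequent entry to be $0$.) We call these entries \emph{rows} and denote their absolute values by $\lambda_i\ge1$.

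The \emph{bulk roots} of row $i$ are the roots $\pm e_i\pm e_a$ in $\Delta$ for which the $a$-th entry vanishes. There are $d-O(1)$ of them. Their values $\mu_\alpha$ are $\lambda_i/j$, where $j$ runs through $1,\dots,d$ up to bounded shifts. The factor has only $O(1)$ other roots in $\Delta$. By \eqref{eq:Phi} each integer $\lambda_i$ is bounded, so we take it to be constant. Put $\nu_i=\lim d/u$. The bulk roots of row $i$ contribute to $\lim\Phi(y\sqrt u)/u$ the amount
\begin{equation}\label{eq:phii}
\phi_i(y)=\int_0^{\nu_i}2\arcsinh\Big(\frac y2\sqrt{\lambda_i/\tau}\Big)\dd\tau
=\min_{\epsilon>0}\Big[\lambda_iy^2\epsilon+\nu_i\log\Big(1+\frac1\epsilon\Big)\Big].
\end{equation}
The minimizer satisfies $\epsilon(1+\epsilon)=\nu_i/(\lambda_iy^2)$, and the equality follows by differentiating in $\nu_i$. Note that
\begin{equation}\label{eq:phiprime}
\phi_i'(y)=\sqrt{\lambda_i^2y^2+4\lambda_i\nu_i}-\lambda_iy .
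\end{equation}

Let $\Delta_J$ be the set of bulk roots of the first $J$ large factors, or of all of them if there are fewer. In the remaining factors $u\mu_\alpha\ge M_J$ eventually, where $M_J\to\infty$. By \eqref{eq:Phi},
\begin{equation}\label{eq:few}
\lim_{J\to\infty}\limsup\,|\Delta\setminus\Delta_J|/u=0 .
\end{equation}
Each root contributes between $0$ and $2$ to $y\Phi'(y)$. Hence, along a subsequence and locally uniformly in $y>0$,
\[
\frac{\Phi(y\sqrt u)}u\to\phi(y)=c_0+\sum_i\phi_i(y)
\]
for a constant $c_0\ge0$. The sum runs over all rows of all large factors. It can be differentiated term by term because $\sum_i\nu_i<\infty$.

Put $\cE(y)=y/2+\phi(y)/(2y)$. Monotonicity of $\Phi(y)/y$ shows that $\inf\cE=1$, also when $y_\lambda/\sqrt u\to0$. Since $\phi_i(y)/y=\int_0^1\phi_i'(\tau y)\dd\tau$, formula \eqref{eq:phiprime} gives $\cE''>0$. So $\cE$ has a unique minimizer $y_*\ge0$, and $y_\lambda/\sqrt u\to y_*$. If $c_0=0$, then $\cE'(0+)=\frac12-\frac14\sum_i\lambda_i$. Therefore
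\begin{equation}\label{eq:nondeg}
y_*>0\quad\Longleftrightarrow\quad c_0>0\ \text{ or }\ \sum_i\lambda_i\ge3 .
\end{equation}

Finally define
\[
L(y,w)=\phi(y)+y^2-2yw=2y(\cE(y)-w),\qquad \omega(y)=y+\tfrac12\phi'(y)=\cE(y)+y\cE'(y).
\]
Then $\partial_yL=2(\omega(y)-w)$. We have $\omega'=2\cE'+y\cE''>0$ on an interval $(y_0,\infty)$, where $y_0<y_*$ if $y_*>0$ and $y_0=0$ otherwise. The function $\omega$ maps $(y_*,\infty)$ onto $(1,\infty)$, and $y_*\le1$. For $y>y_0$ set
\[
\Sigma(\omega(y)):=L(y,\omega(y))=-2y^2\cE'(y),\qquad\text{so that}\quad\Sigma'(\omega(y))=-2y .
\]
In particular $\Sigma<0$ on $(1,\infty)$. If $y_*>0$, then $\Sigma$ is defined near $1$, with $\Sigma(1)=0$ and $\Sigma'(1)=-2y_*$.

\begin{proposition}\label{prop:est}
Along the chosen subsequence the following hold.
\begin{enumerate}
\item[(a)] If $w$ is in the domain of $\Sigma$ and $w'/\sqrt u\to w$, then $\limsup u^{-1}\log I_2(w')\le\Sigma(w)$.
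\item[(b)] For $y>0$, $\limsup u^{-1}\log\int_Xe^{-uy^2(S-1)}\dd x\le-\phi(y)$.
\item[(c)] If $y_*>0$, then $D/u^2\to\infty$. Moreover, for each $M$ there is $\tau_M>0$ such that eventually $\int_{t\ge\tau}\mathrm dx\le8e^{-Mu\tau}$ for all $\tau\in[0,\tau_M]$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:comp}. We record a consequence of (b). Let $0\le\beta\le2\sqrt u$ and $w'/\sqrt u\to w$, and let $Y\subset(0,2]$ be a compact interval. Cutting $Y$ into short pieces and applying (b) on each gives
\begin{equation}\label{eq:Z}
\limsup\frac1u\log\int_{\beta t/\sqrt u\in Y}e^{2w'\beta t-\beta^2t^2S}\dd x\le-\min_{y\in Y}L(y,w).
\end{equation}

\section{Leading Order}\label{sec:lln}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\textbf{Upper bound.} We have $I(w)\le2w\cV w^{2N}e^{-w^2}\le2we^{\Phi(w)-w^2}$. So $\int_{3\sqrt u}^\infty I\to0$ by \eqref{eq:Phi}. For $\eta>0$, Proposition \ref{prop:est}(a) shows that $I$ is exponentially small on $[(1+\eta)\sqrt u,3\sqrt u]$. Hence $\inj g\le(1+\eta)\sqrt u$ with high probability.

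\textbf{Lower bound.} Suppose that $\E\inj g\le(1-2\eta)\sqrt u$ along a subsequence. The function $\beta\mapsto\E\inj{g+\beta s}$ is continuous and at least $\beta$. Choose $\beta\le\sqrt u$ at which it equals $(1-\eta)\sqrt u$. By concentration, $\inj{g+\beta s}$ lies with high probability in the interval $U$ of radius $u^{1/4}$ around this value.

For $w\in U$ the integral in \eqref{eq:key} is at most $e^{o(u)}$. Indeed, the region $\beta t\le\epsilon\sqrt u$ contributes at most $e^{2\epsilon u}$, and on the rest we use \eqref{eq:Z} and $L(y,1-\eta)\ge0$. Therefore $\P(\inj g\in U)\ge e^{-o(u)}$. This contradicts the concentration of $\inj g$ around its mean.

The two bounds and concentration give both modes of convergence. The statement for $\psi$ follows from $|g|/\sqrt D\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
If the only factor is not large, then $\phi=c_0$, and $c_0>0$ because $\inf\cE=1$. If it is large, the excluded representations are those with $\sum_i\lambda_i\le2$. In both cases $y_*>0$ by \eqref{eq:nondeg}.
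\end{proof}

\section{Fluctuations}\label{sec:fluct}

In this section $y_*>0$. We use two lemmas, which are proved after the theorem. The first says that points which overlap a fixed state are not competitive. The second says that a high local maximum dominates the points which overlap it.

\begin{lemma}\label{lem:cap}
There is $\delta_0>0$ such that for each $\delta\in(0,\delta_0]$, with high probability,
\[
\max_{t(x)\ge\delta}|\ip gx|\le(1-4\delta)\sqrt u .
\]
\end{lemma}

\begin{lemma}\label{lem:near}
For $w$ near $1$ we have $u^{-1}\log I(w\sqrt u)\to\Sigma(w)$. Moreover, for each $\delta\in(0,1)$ there is $c>0$ such that, with high probability over $h\in\cN_x$,
\[
\sup\Big\{\frac{\Re\ip h{x'}}{1-\Re\ip x{x'}}:\ x'\in X\setminus\{x\},\ |\ip x{x'}|\ge\delta\Big\}\le(1-2c)\sqrt u .
\]
Letting $x'\to x$ shows in particular that $\|A(h)\|\le(1-2c)\sqrt u$ with high probability.
\end{lemma}

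\subsection{The Gumbel law}
\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\textbf{The intensity.} The functions $u^{-1}\log I(w\sqrt u)$ are concave and converge near $1$ to the differentiable function $\Sigma$. So their one-sided derivatives converge locally uniformly. It follows that $b_\lambda/\sqrt u\to1$, and that for $w=b_\lambda+\tau/(2y_\lambda)$, locally uniformly in $\tau$,
\begin{equation}\label{eq:int}
\frac{I(w)}{2y_\lambda}\to e^{-\tau},\qquad\int_w^\infty I\to e^{-\tau}.
\end{equation}
From now on $w$ has this form with $\tau$ bounded. Fix $\delta\le\min(\delta_0,\tau_6)$, with $\tau_6$ from Proposition \ref{prop:est}(c). We work at the point $s$ and take $h=(1-P_s)g$.

Define $\mathsf q$ with the constant $c$ of Lemma \ref{lem:near}, and put $\Theta_s=e^{\mathsf q}/\E e^{\mathsf q}$. By Lemma \ref{lem:smooth}, $\Theta_s$ and $\nabla\Theta_s$ are bounded in $L^2$. We have $Q\le w^{2N}e^{\mathsf q}$, with equality with high probability. Hence $\E Q\sim w^{2N}\E e^{\mathsf q}$, the ratio $Q/\E Q$ is bounded in $L^2$, and
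\begin{equation}\label{eq:dens}
p_0(w)=I(w)\Big(\E\big[\Theta_s\one\{\inj{ws+h}\le w\}\big]+o(1)\Big).
\end{equation}
Also $\E\mathsf q\ge-C\E\|A\|_{HS}^2/w^2\ge-CN^2/w^2$. Together with $I(b_\lambda)\sim2y_\lambda$, this gives the stated equation for $b_\lambda$.

\textbf{Removing the conditioning.} Put $w_-=w-u^{-1/2}$ and
\[
m_0=w_-\vee\max_{t\le\delta}\Re\ip{ws+h}x,\qquad m_1=w_-\vee\max_{t\le\delta}\Re\ip{ws+g}x,\qquad m_2=w_-\vee\inj g .
\]
By Lemma \ref{lem:near}, the event in \eqref{eq:dens} agrees with $\{m_0\le w\}$ up to probability $o(1)$. We show in three steps that $m_0-m_2=o_\P(u^{-1/2})$.

First, $m_1\le m_2+o_\P(u^{-1/2})$. By Lemma \ref{lem:cap}, with high probability a value $m_1>w_-$ is not attained on $\{t=\delta\}$. It is then the value of a local maximum, and it is at most $2\sqrt u$ with high probability. By \eqref{eq:KR} and Lemma \ref{lem:shift}, the mean number of such local maxima with $t\ge\epsilon/u$ is at most
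\[
\int_{w_-}^\infty I\ \cdot\int_{\epsilon/u\le t\le\delta}e^{5ut}\dd x .
\]
This tends to $0$. Indeed $\int(ut)^2\dd x=u^2/D\to0$, and Proposition \ref{prop:est}(c) gives uniform integrability. So the spike changes the value at the maximizer by at most $w\epsilon/u$, where $\epsilon>0$ is arbitrary.

Second, $m_2\le m_0+o_\P(u^{-1/2})$. Write $g=\inj g\,x_*+h_*$, where $x_*$ is the global maximizer and $h_*\in\cN_{x_*}$. Then
\[
\ip{ws+h}{x_*}-\ip g{x_*}=w\ip s{x_*}-\inj g\,|P_sx_*|^2-\ip{h_*}{P_sx_*}.
\]
The point $x_*$ is uniform on $X$, so $\E|\ip s{x_*}|^2=1/D$ and $\E|P_sx_*|^2=(N+1)/D$ by Schur's lemma. Thus $t(x_*)\le\delta$ with high probability, and the first two terms are $o_\P(u^{-1/2})$. For the third term, fix $M$. By \eqref{eq:KR}, \eqref{eq:int}, the $L^2$ bound on $Q/\E Q$ and Cauchy--Schwarz,
\[
\P\Big(\inj g\in[w_-,w+Mu^{-1/2}],\ |\ip{h_*}{P_sx_*}|>\epsilon u^{-1/2}\Big)\le C\int_X\frac{\sqrt u\,|P_sx|}\epsilon\dd x\to0 .
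\]
By \eqref{eq:int}, larger values of $\inj g$ have small probability when $M$ is large.

Third, let $\xi=\Re\ip{P_sg}{x^*}$, where $x^*$ attains $m_0$, and let $\xi=0$ if $m_0=w_-$. Then $m_1\ge m_0+\xi$, so $\xi\le o_\P(u^{-1/2})$ by the first two steps. Since $x^*$ depends only on $h$, the law of $\xi$ is symmetric. Hence $\xi=o_\P(u^{-1/2})$, and $m_0\le m_1-\xi\le m_2+o_\P(u^{-1/2})$.

\textbf{Removing the determinant.} Let $\Theta_x$ be the translates of $\Theta_s$ under $K$, and put $\bar\Theta=\int\Theta_x\dd x$. For an event $G$ determined by $\inj g$, invariance gives $\E[\Theta_s\one_G]=\E[\bar\Theta\one_G]$. The gradient of $\Theta_x$ lies in the span of the values of $\II_x$, which has dimension at most $N^2$. By Schur's lemma, the average of the projectors onto these spans has norm at most $N^2/D$. So the Poincar\'e and Cauchy--Schwarz inequalities give
\[
\Var\bar\Theta\le\E\Big|\int_X\nabla\Theta_x\dd x\Big|^2\le\frac{N^2}D\,\E|\nabla\Theta_s|^2\to0 .
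\]

\textbf{Conclusion.} Let $F$ be the distribution function of $2y_\lambda(\inj g-b_\lambda)$. As $p_0\le I$, these functions are locally equicontinuous, and $1-F(\tau)\le e^{-\tau}+o(1)$. By \eqref{eq:int}, \eqref{eq:dens} and the last two parts,
\[
F'(\tau)=e^{-\tau}F(\tau)+o(1)
\]
locally uniformly. Every limit point thus solves $F'=e^{-\tau}F$ with $F(+\infty)=1$, and so equals $\exp(-e^{-\tau})$. Finally $\sqrt D\inj\psi-\inj g=O_\P(\sqrt{u/D})=o_\P(u^{-1/2})$.
\end{proof}

\subsection{Points with a macroscopic overlap}
\begin{proof}[Proof of Lemma \ref{lem:cap}]
We count the local maxima of $\log|\ip gx|+\delta\log t(x)$ on $X/U(1)$. Take $x$ with $\ip gx=w'>0$. In the chart $x(z)$, this function is the real part of a holomorphic function minus $(1+\delta)\log|x(z)|$. Given $w'$, its gradient at $z=0$ has density at most $w'^{2N}/\pi^N$. When the gradient vanishes, the Hessian is
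\[
\Re(A/w'+B)(z,z)-(1+\delta)|z|^2,
\]
where the matrix $B$ is deterministic and $A$ is independent of the value and the gradient. The expected determinant, restricted to negative definite Hessians, is even and log-concave in $B$. It is therefore largest at $B=0$. By the Kac--Rice formula, the intensity of local maxima in $(x,w')$ is at most $2w'\cV e^{-w'^2}\E Q((1+\delta)w',h)$.

By Proposition \ref{prop:est}(a) and monotonicity, $\cV\E Q(w\sqrt u,h)\le e^{u\max(1,w^2)+o(u)}$ uniformly for bounded $w$. For small $\delta$ and $w=w'/\sqrt u\le1+\delta$, the intensity is thus at most
\begin{equation}\label{eq:pen}
\exp\big(u\,[\,2(1-w)_++4\delta+o(1)\,]\big).
\end{equation}

Suppose that the conclusion of the lemma fails while $\inj g\le(1+\delta)\sqrt u$. Then the global maximizer of the penalized function satisfies $w\le1+\delta$ and $wt^\delta\ge(1-4\delta)\delta^\delta$. This gives $t\ge e^{-9}\delta$ and $1-w\le8\delta+\delta\log(t/\delta)$. On this region, \eqref{eq:pen} is at most $\exp(C_1u\min(t,\sqrt\delta)+o(u))$, with $C_1$ universal. If $\sqrt\delta\le\tau_{2C_1}$, Proposition \ref{prop:est}(c) shows that its integral over $\{t\ge e^{-9}\delta\}$ is exponentially small.
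\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
We use a spike to create a maximum slightly below the level $\sqrt u$, and then average over the circle.

\textbf{Constants.} Put $\delta_1=y_*/4$ and $\delta_2=\delta_1^2/8$. Choose $\eta\le\min(\delta_0,\delta_1/2)$ so small that $\log(\delta\delta_1)/\log\eta\le\delta_2/2$. For $x$ with $t(x)\ge\delta_1$, let $k_\theta$ be the circle at $x$. Let $\pi(x')$ be the proportion of angles $\theta$ with $|\ip{k_\theta s}{x'}|<\eta$. We claim that
\begin{equation}\label{eq:pi}
\pi(x')\le\tfrac12\big(1-|\ip x{x'}|\big)\qquad\text{if }|\ip x{x'}|\ge\delta .
\end{equation}
If $|\ip x{x'}|\ge1-\delta_2$, then $|\ip{k_\theta s}{x'}|\ge\delta_1/2\ge\eta$ for all $\theta$. Otherwise we use that $\ip{k_\theta s}{x'}$ is a polynomial in $e^{-i\theta}$, bounded by $1$, with constant term $\ip sx\ip x{x'}$. By Jensen's formula the mean of its log-modulus is at least $\log(\delta\delta_1)$. Hence $\pi(x')\le\delta_2/2$, which proves \eqref{eq:pi}.

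On $[2\eta^2,2]$ the function $L(\cdot,1)\ge0$ vanishes only at $y_*$, and it is strictly convex near $y_*$. Fix $w$ with $|w-1|<\eta$, so close to $1$ that
\begin{equation}\label{eq:min}
\min_{[2\eta^2,\,2]}L(\cdot,w)=\Sigma(w)<\min_{[2\eta^2,\,y_*/2]}L(\cdot,w).
\end{equation}

\textbf{The spike.} Let $M_\beta=\max_{t\ge\eta}\Re\ip{g+\beta s}x$. Its mean is $1$-Lipschitz in $\beta$ and at least $\beta$. At $\beta=0$ the mean is at most $(1-4\eta+o(1))\sqrt u$, by Lemma \ref{lem:cap}. So there is $\beta\in[2\eta\sqrt u,2\sqrt u]$ with $\E M_\beta=w\sqrt u$. With high probability the following three statements hold.
\begin{enumerate}
\item[(1)] $M_\beta=(w+o(1))\sqrt u$.
\item[(2)] The field $\Re\ip{g+\beta s}\cdot$ is at most $(1-2\eta)\sqrt u$ on $\{t=\eta\}$, so $M_\beta$ is attained at a local maximum.
\item[(3)] The field is at most $(1+o(1))\sqrt u$ on $\{t<\eta\}$.
\end{enumerate}
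Statement (2) is Lemma \ref{lem:cap}. For (3), apply that lemma on finitely many shells $\{\tau\le t\le2\tau\}$, and use Theorem \ref{thm:main}(i) for the smallest values of $t$.

We now apply \eqref{eq:KR} to local maxima with $t\ge\eta$ and value $w'=(w+o(1))\sqrt u$. Here $\beta t/\sqrt u\in[2\eta^2,2]$. By Lemma \ref{lem:shift}, \eqref{eq:Z} and \eqref{eq:min}, we get $I(w')\ge e^{u\Sigma(w)-o(u)}$ for some such $w'$. This holds for every $w$ near $1$, and $e^{w'^2}I(w')$ is nondecreasing. With Proposition \ref{prop:est}(a), the first assertion follows.

\textbf{Averaging.} Now take $w<1$. For $x$ with $t(x)\ge\delta_1$ and $h\in\cN_x$, put
\[
F_s(h)=\sup_{x'\in X\setminus\{x\}}\frac{\Re\ip h{x'}-(1-w)\sqrt u\,\one\{|\ip s{x'}|<\eta\}}{1-\Re\ip x{x'}} .
\]
By Lemma \ref{lem:geo}(b) this function is Lipschitz with a universal constant. Where the indicator is nonzero, the denominator is at least $\delta_2$. So if $g+\beta s=w'x+h+a^\perp$, with $a=\beta s$, satisfies (1)--(3) with maximizer $x$, then
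\begin{equation}\label{eq:event}
F_s(h+a^\perp)\le(w+o(1))\sqrt u .
\end{equation}

Apply \eqref{eq:KR} again, this time keeping the event \eqref{eq:event}. The points with $\eta\le t<\delta_1$ contribute $o(1)$, by the strict inequality in \eqref{eq:min}. For the other points use Cauchy--Schwarz, Lemma \ref{lem:shift} with $\Psi=Q^2$, Proposition \ref{prop:est}(a) and \eqref{eq:Z}. The result is
\[
\tfrac12\le e^{u\Sigma(w)+o(u)}\,e^{-u\Sigma(w)+o(u)}\sup_{t(x)\ge\delta_1}\P\big(\eqref{eq:event}\text{ holds}\big)^{1/2}.
\]
For some $x$, the event \eqref{eq:event} therefore has probability $e^{-o(u)}$. By concentration, $\E F_s(h+a^\perp)\le(w+o(1))\sqrt u$.

This expectation does not change if $(s,a^\perp)$ is replaced by $(k_\theta s,k_\theta a^\perp)$. Average over $\theta$ and move the average inside the supremum. The shift disappears, and we obtain
\[
\E\sup_{x'\ne x}\frac{\Re\ip h{x'}-(1-w)\sqrt u\,\pi(x')}{1-\Re\ip x{x'}}\le(w+o(1))\sqrt u .
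\]
By \eqref{eq:pi}, the supremum in the lemma has mean at most $(\frac{1+w}2+o(1))\sqrt u$. Its law does not depend on $x$, and concentration completes the proof.
\end{proof}

\subsection{The three examples}
\begin{proof}[Proof of Corollary \ref{cor}]
The Gumbel laws follow from Theorem \ref{thm:main}(iii). For (a), insert \eqref{eq:phii} in \eqref{eq:E} and minimize over $y$ first.

In the asymptotic formulas (b) and (c) the rank is $O(\sqrt N)$. So there is no large factor, and $N=o(u)$ by \eqref{eq:few}. Then $\gamma=b_\lambda^2/N$ tends to infinity and satisfies
\[
\gamma=\log\gamma+\log N+\frac1N\sum_{\alpha\in\Delta}\log\mu_\alpha+o(1).
\]
In (b) the numbers $1/\mu_\alpha$ are $i+j-1$, with $1\le i\le p$ and $1\le j\le d-p$. In (c) we have $K=\mathrm{Spin}(2n)$ and $D=2^{n-1}$, and they are $i+j$, with $0\le i<j<n$. Evaluating the Riemann sums gives the stated constants.
\end{proof}

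\appendix
\section{Geometry of the Coherent States}\label{app:geo}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
(a) Give each complex simple factor the invariant norm in which long roots have squared length $2$. Then $\|[\zeta,\zeta']\|\le C\|\zeta\|\|\zeta'\|$, as one sees by conjugating the Hermitian and the skew-Hermitian part of $\zeta$ separately into the Cartan subalgebra. Let $a_i$ be the Dynkin labels of $\lambda$ and $\varpi_i^\vee$ the fundamental coweights. Set $|\zeta|_\lambda^2=\sum_ia_i\|[\varpi_i^\vee,\zeta]\|^2$. The Jacobi identity gives
\[
|[\zeta,\zeta']|_\lambda\le C\big(|\zeta|_\lambda\|\zeta'\|+\|\zeta\|\,|\zeta'|_\lambda\big).
\]
The coefficients of a root in the simple roots are at most $6$. So $|\zeta|_\lambda^2$ is comparable to $\sum_\alpha|\ip\lambda{\alpha^\vee}|\,\|\zeta_\alpha\|^2$, where $\zeta_\alpha$ are the root components of $\zeta$. In particular, the component of $\zeta v$ orthogonal to $v$ has norm at most $C|\zeta|_\lambda$.

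Write a unit vector of $T_v$ as $z=\xi v$, with $\xi$ in the span of the $f_\alpha$, $\alpha\in\Delta$. Then $\|\xi\|$ and $|\xi|_\lambda$ are bounded, and $\II_v(z,z)=(1-P_v)\xi^2v$. With $\zeta=[\xi^*,\xi]$ we have $\ip v{\zeta v}=1$ and
\[
|\xi^2v|^2=2|\zeta v|^2+\ip{\xi v}{[\zeta,\xi]v}\le C .
\]

(b) By (a), unit speed geodesics of $X$ have bounded acceleration in $V$. If $x'$ is at intrinsic distance $\tau\le c$ from $x$ in $X/U(1)$, with $c$ a small universal constant, then
\[
|(1-P_x)x'|\le C\tau^2,\qquad1-|\ip x{x'}|^2\ge\tau^2/4 .
\]
The set $\{1-|\ip x{x'}|^2<c^2/4\}$ is connected, because the complexified circle action contracts it to $x$ while increasing the overlap. It therefore lies in the intrinsic ball of radius $c$, where the bound holds. Outside this set the bound is trivial.

(c) The entry $A_{\alpha\beta}$ depends only on the component of $h$ of weight $\lambda-\alpha-\beta$, and it has bounded variance by (a). It suffices to show that $\alpha+\beta=\alpha'+\beta'$ has $O(N^2)$ solutions in $\Delta$.

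A root of a classical factor involves at most two coordinates. We count each exceptional factor as a single coordinate. In a solution, every coordinate that occurs does so in at least two of the four roots. So at most four coordinates occur, and if there are four, the roots form a $4$-cycle or two double edges. In every case, some two of the roots already involve all the coordinates that occur. This leaves boundedly many choices for the other two.
\end{proof}

\section{Computation of the Determinant and the Volumes}\label{app:comp}

We prove Proposition \ref{prop:est}. Let $\phi^J$ be the sum of the $\phi_i$ over the rows of the first $J$ large factors. Put $\omega^J(y)=y+\frac12(\phi^J)'(y)$. Since $\phi_i''<0$, we have $(\omega^J)'\ge\omega'>0$ on $(y_0,\infty)$.

\subsection{The determinant}
Let $A_J$ be the principal submatrix of $A$ indexed by $\Delta_J$, and $W_J$ its Hermitian dilation. By interlacing of singular values, $Q/w^{2N}$ is at most the corresponding ratio for $A_J$.

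We first find the limit spectrum of $W_J/\sqrt u$. Set to zero the $O(u)$ entries whose two roots share their coordinate $e_a$. The expected squared Hilbert--Schmidt norm of this change is $O(u)$, so it does not affect the limit of $u^{-1}\E\Tr\chi(W_J/(w\sqrt u))$. For the other entries $\alpha+\beta$ is not a root, so $f_\alpha f_\beta v\in\cN_v$. The commutation relations give
\[
|f_\alpha f_\beta v|^2=\ip{\lambda-\beta}{\alpha^\vee}\ip\lambda{\beta^\vee}.
\]
Thus $\E|A_{\alpha\beta}|^2=1-1/\lambda_i$ if both roots belong to row $i$, and $\E|A_{\alpha\beta}|^2=1$ otherwise. Comparing weights shows that each of these entries is correlated with boundedly many entries, and with no other entry in its own matrix row or column.

We use \cite[Theorem 2.7]{BBvH}. For a Gaussian Hermitian matrix $Z$, it states that the $2k$-th root of the expected normalized trace of $Z^{2k}$ differs from that of the free model by at most $2k^{3/4}\|\E Z^2\|^{1/4}\|\mathrm{Cov}(Z)\|^{1/4}$. For our matrix divided by $\sqrt u$ this error tends to $0$. The resolvent of the free model solves the matrix Dyson equation, which here preserves diagonal matrices. Hence the expected eigenvalue counting measure, divided by $u$, converges in moments to a symmetric measure $\sigma$ of compact support. For large $w$,
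\[
\int\frac{\sigma(\mathrm d\tau)}{w-\tau}=2\sum_i\nu_im_i,\qquad\frac1{m_i}=w-\sum_j\nu_jm_j+\frac{\nu_im_i}{\lambda_i},\qquad m_i\sim\frac1w .
\]
By \eqref{eq:phiprime} the solution is $m_i=\phi_i'(y)/(2\nu_i)$, where $w=\omega^J(y)$. It continues analytically to all $y>y_0$. The right end of the support of $\sigma$ is a singular point of the Stieltjes transform. So the support lies in $(-w,w)$ for all these $w$, and the transform equals $2(w-y)$.

We deduce that, for $w=\omega^J(y)$,
\[
\lim\frac1u\sum_{\alpha\in\Delta_J}\log(uw^2\mu_\alpha)+\int\log\Big(1-\frac\tau w\Big)\sigma(\mathrm d\tau)=\phi^J(y)+(w-y)^2 .
\]
Indeed, both sides have derivative $2(w-y)$ in $w$, and their difference tends to $0$ as $w\to\infty$. Choose $\chi$ so that $\chi(\tau/w)=\log(1-\tau/w)$ on the support of $\sigma$, and apply Lemma \ref{lem:smooth} to $A_J$. For $\alpha\notin\Delta_J$ use
\[
\log(uw^2\mu_\alpha)\le2\log(w/y)+2\arcsinh\big(y\sqrt{u\mu_\alpha}/2\big)
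\]
and \eqref{eq:few}. This gives
\[
\limsup u^{-1}\log I_2\big(\omega^J(y)\sqrt u\big)\le L(y,\omega^J(y))+o_J(1).
\]
Let $y_0<y'<y$. For large $J$ we have $\omega^J(y)>\omega(y')$, and $e^{w^2}I_2(w)$ is nondecreasing. Letting $J\to\infty$ and then $y\downarrow y'$ proves (a) at the point $\omega(y')$. \qed

\subsection{The volume integral}
By invariance we may fix $x=v$ and integrate over $s$. Almost every $s$ is a multiple of $nv$, with $n$ in the unipotent group whose Lie algebra is spanned by the $f_\alpha$, $\alpha\in\Delta$. Write $P_vnv=v+z$, so that $S-1=|z|^2$. The coordinate $z_\alpha$ is a nonzero multiple of the corresponding exponential coordinate of $n$, plus a polynomial in those of smaller height. So $n\mapsto z$ is a bijection with constant Jacobian.

Let $\kappa=\sum_{\alpha\in\Delta}\alpha$. This weight is dominant, and we denote by $v_\kappa$ a unit highest weight vector for it. The standard formula for the invariant measure on a flag manifold \cite[Chapter VIII]{Kna} shows that $z$ has density
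\begin{equation}\label{eq:density}
\pi^{-N}\cV^{-1}|nv_\kappa|^{-2}\le\pi^{-N}\cV^{-1}.
\end{equation}
The integral in (b) is a product over the simple factors. By \eqref{eq:density}, each factor contributes at most $\prod_\alpha(uy^2\mu_\alpha)^{-1}$. We use this for all but the first $J$ large factors, where $uy^2\mu_\alpha\ge1$ if $J$ is large. Since $2\arcsinh(r/2)\le2\log r+1$ for $r\ge1$, the loss in the exponent is $o_J(1)u$ by \eqref{eq:few}.

It remains to treat one large factor. View $n$ and $\lambda$ as matrices on $\C^d$. They have a top block of bounded size $r$ where $\lambda$ is positive, a middle block where it vanishes, and a bottom block where it is negative. For $\xi$ in the Lie algebra, $\ip v{\xi nv}=\ip v{n^{-1}\xi nv}$. Hence the $z_\alpha$ are constant multiples of the entries of the lower triangular matrix $\Lambda=n\lambda n^{-1}$. For a middle index $a$ and $i\le r$, the coordinate is $\Lambda_{ai}/\sqrt{\lambda_i}$ up to a phase.

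The span of the first $r$ columns of $n$ is invariant under $\Lambda$. It has a basis matrix with top block $1$ and some middle block $Y$. The middle diagonal block of $\Lambda$ is zero, so invariance gives $(\Lambda_{ai})=Y\Lambda_{\mathrm{top}}$. The coordinates belonging to row $i$ thus form the vector
\[
\sqrt{\lambda_i}\,Y_i+(\text{a linear combination of the columns }Y_j,\ j>i),
\]
with coefficients determined by $\Lambda_{\mathrm{top}}$. The weight $\kappa-(d-C)(e_1+\dots+e_r)$ is dominant for a suitable constant $C$. Therefore
\[
|nv_\kappa|^2\ge\det(1+Y^*Y)^{d-C}\ge\prod_i(1+|Y_i^\perp|^2)^{d-C},
\]
where $Y_i^\perp$ is the part of $Y_i$ orthogonal to the later columns. For $SU(d)$ the negative rows give a second such product, by the same argument in the dual representation.

Integrate over $Y_1,\dots,Y_r$ in this order, likewise over the negative rows, and last over the $O(1)$ remaining coordinates. These last coordinates and the parts $Y_i-Y_i^\perp$ give Gaussian integrals of size $d^{O(1)}$. For this factor $\cV=d^{O(1)}\prod_i(\lambda_i^d/d!)$. So row $i$ contributes at most
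\[
d^{O(1)}\int_0^\infty e^{-uy^2\lambda_i\epsilon}\,\frac{\epsilon^{d-C'}}{(1+\epsilon)^{d-C}}\dd\epsilon=e^{-u\phi_i(y)+o(u)},
\]
by Laplace's method and \eqref{eq:phii}. This proves (b). \qed

\subsection{Small overlaps}
Let $H(k)=\sum_{\alpha\in\Delta}\log(1+k\mu_\alpha)$. For integer $k$, Schur's lemma in the representation of highest weight $k\lambda$ gives $\int t^{2k}\dd x=e^{-H(k)}$. We show that for each $M$ there is $c>0$ such that eventually
\begin{equation}\label{eq:H}
H(k)\ge2k\log(Mu/k)\qquad(1\le k\le cu).
\end{equation}
The case $k=1$ gives $D/u^2\to\infty$. Markov's inequality with $k=\lfloor Mu\tau/e\rfloor$ gives $\int_{t\ge\tau}\mathrm dx\le e^{2-2Mu\tau/e}$ for small $\tau$. Since $M$ is arbitrary, (c) follows.

Consider a classical factor of large rank $\ell$, with Dynkin labels $a_i$ in Bourbaki's numbering. Define its \emph{order} as $\sum_ia_i\min(i,\ell+1-i)$ in type $A$, and as $\sum_ia_i\,i$ otherwise. For a large factor this is the sum of its rows. Let $q$ be the minimum of the order and $5$. The lists of classical roots show that for $20\le j\le\ell/2$, the numbers $\ip\lambda{\alpha^\vee}$ over the coroots of height $j$ add up to at least $q$. So for $k\le\ell$ this factor contributes to $H(k)$ at least
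\begin{equation}\label{eq:chain}
\sum_{20\le j\le\ell/2}\log(1+kq/j)\ge qk\big(\log(\ell/k)-C\big).
\end{equation}

If $\sum_i\lambda_i\ge3$, then \eqref{eq:chain} for at most three large factors gives \eqref{eq:H}. Otherwise there are at most two large factors, and $c_0>0$ by \eqref{eq:nondeg}. Put $k'=\sqrt{ku}$ and consider the factors of rank at least $k'$. If their total order is at least $5$, then \eqref{eq:chain} gives $H(k)\ge\frac52k\log(u/k)-Ck$, which suffices.

Suppose that their total order is at most $4$. Any of them that is not large has rank $\ell=o(u)$, and contributes $O(\sqrt{u\ell})=o(u)$ to $\Phi(\sqrt u)$. So the factors of rank less than $k'$ contribute at least $c_0u/2$ to $\Phi(\sqrt u)$. Their roots satisfy $k'\mu_\alpha\ge\frac14$, and hence
\[
2\arcsinh(\sqrt{u\mu_\alpha}/2)\le C\log(eu/k)\,\log(1+k'\mu_\alpha).
\]
By concavity of $H$,
\[
\frac{H(k)}k\ge\frac{H(k')}{k'}\ge\frac{c_0\sqrt{u/k}}{2C\log(eu/k)} .
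\]
This exceeds $2\log(Mu/k)$ when $k/u$ is small, which proves \eqref{eq:H}. \qed

\begin{thebibliography}{BMMN19}

\bibitem[AB\v C13]{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66:165--201, 2013.

\bibitem[BBvH23]{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234:419--487, 2023.

\bibitem[BMMN19]{BMMN} G. Ben Arous, S. Mei, A. Montanari and M. Nica. The landscape of the spiked tensor model. \emph{Comm. Pure Appl. Math.}, 72:2282--2330, 2019.

\bibitem[BS25]{BS} E. Bates and Y. Sohn. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.

\bibitem[Che26]{Chen} H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710, 2026.

\bibitem[CM26]{CM} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

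\bibitem[DM24]{DM24} S. Dartois and B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627, 2024.

\bibitem[DM26]{DM26} S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

\bibitem[DR25]{DR} S. Dartois and P. Radpay. On the injective norm of random fermionic states and skew-symmetric tensors. arXiv:2510.25474, 2025.

\bibitem[FZ13]{FZ} R. Feng and S. Zelditch. Median and mean of the supremum of $L^2$ normalized random holomorphic fields. arXiv:1303.4096, 2013.

\bibitem[GKM12]{GKM} J. Grabowski, M. Ku\'s and G. Marmo. Segre maps and entanglement for multipartite systems of indistinguishable particles. \emph{J. Phys. A}, 45:105301, 2012.

\bibitem[HS23]{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.

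\bibitem[Kna02]{Kna} A. W. Knapp. \emph{Lie Groups Beyond an Introduction}. Birkh\"auser, second edition, 2002.

\bibitem[Per86]{Per} A. Perelomov. \emph{Generalized Coherent States and Their Applications}. Springer, 1986.

\bibitem[ShZ03]{ShZ} B. Shiffman and S. Zelditch. Random polynomials of high degree and Levy concentration of measure. arXiv:math/0303335, 2003.

\bibitem[Sub17]{Sub17} E. Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.}, 45:3385--3450, 2017.

\bibitem[Sub23]{Sub23} E. Subag. TAP approach for multispecies spherical spin glasses II: The free energy of the pure models. \emph{Ann. Probab.}, 51:1004--1024, 2023.

\bibitem[SZ17]{SZ} E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields}, 168:773--820, 2017.

\bibitem[TTA05]{TTA} J. Taylor, A. Takemura and R. J. Adler. Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.}, 33:1362--1396, 2005.

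\end{thebibliography}
\end{document}
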